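# Sharp comparison of higher-order and second-order dual bounds for multiobjective fractional variational problems with quadratic data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a higher-order dual of a multiobjective fractional variational problem with support functions can improve on a second-order dual at a given trial point. The kernels considered vanish to first order at the origin and keep the functional higher-order pseudoinvex under every linear perturbation. Under a quadratic growth condition, we find a formula for the least gap that such kernels certify. For coercive quadratic data satisfying the strengthened Legendre condition, the best second-order gap is at most $1/\kappa_n$ times the best higher-order gap, where $n$ is the number of state variables. This explicit factor is sharp for every $n$. It equals $2$ for $n=1$ and $9/4$ for $n=3$, and tends to $2.4696\ldots$. For even kernels the sharp factor is half as large.

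**Mathematics Subject Classification.** 49N15, 90C32, 90C29, 90C22.

**Keywords.** Variational problems, higher-order duality, support functions, optimal kernels, Grothendieck inequality.

## 1. Introduction

Duality turns an approximate solution of a minimization problem into a lower bound for its optimal value. For variational problems, dual and symmetric dual programs were formulated by Mond and Hanson [13, 14]. Mangasarian [11] introduced second-order and higher-order duals of nonlinear programs. These contain an extra variable $q$, which enters through a quadratic function in the first case and a general function in the second. We call this function the *kernel*. The usual reason for introducing it, which goes back to [11] and Mond [12], is the prospect of tighter bounds.

Second-order duality was carried over to variational problems by Chen [3], and higher-order duality was studied by Padhan and Nahak [16]. Higher-order symmetric duals of fractional variational problems were treated by Kaur *et al.* [9] and by Khatri and Prasad [10]. Recently, Dhingra *et al.* [5] considered a multiobjective model with support functions under higher-order pseudoinvexity. In these works the kernel is given in advance.

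The application in [5] has a quadratic numerator and denominator, but its dual uses the kernel $q^4$. This suggests a question: *on quadratic data, can a higher-order kernel give a better bound than every second-order kernel, and by how much?* We know of no earlier answer.

We fix a trial point and minimize the gap between its objective value and the dual value over all admissible kernels (Definition 2.4). For coercive quadratic data satisfying the strengthened Legendre condition, the supremum of the ratio of the best second-order gap to the best higher-order gap is as follows.

| Number of state variables | $1$ | $2$ | $3$ | $n\to\infty$ |
|---|---|---|---|---|
| All admissible kernels | $2$ | $2.167\ldots$ | $9/4$ | $2.469\ldots$ |
| Even admissible kernels | $1$ | $1.083\ldots$ | $9/8$ | $1.234\ldots$ |

The kernels that approach these gains are smoothed hinge functions.

The closest earlier results come from a different area. Our formulas for the best gaps resemble the domination theorems of Pietsch [17] and Pisier [18]. Combined with these formulas, the $\pi/2$ theorem of Grothendieck [6], Rietz [19] and Nesterov [15] would give the non-sharp factors $\pi$ and $\pi/2$ for the two rows of the table. Briët *et al.* [1] refined that theorem in finite dimension. From this literature we take random rounding, the discarding of higher harmonics, and extremal examples on the sphere. We also use the principle that a rank-deficient solution of a factorized semidefinite program yields a dual certificate [2, 7]. The sharp constants come from rounding with spherical caps and from a rank bound supplied by a linear differential system. Their limit also occurs in the optimal grouping of normal data [4, 8].

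Section 2 defines admissible kernels. Section 3 recalls the dual, finds the optimal kernels and proves the comparison theorems. Section 4 returns to the application of [5], and Section 5 concludes.

## 2. Notations and preliminaries

Let $\mathcal I=[a_0,a_1]$, of length $|\mathcal I|$, and let $D=\mathrm d/\mathrm dt$. Integrals without limits are taken over $\mathcal I$. Relations between measurable functions hold almost everywhere, and $z_\pm=\max(\pm z,0)$. Let $X$ be the space of $C^2$ functions $x:\mathcal I\to\mathbb R^n$ with $x=\dot x=0$ at both endpoints.

Consider $J(x)=\int L(t,x,\dot x)\,\mathrm dt$, where $L$, $L_x$ and $L_{\dot x}$ are continuously differentiable. Fix $u\in X$, and let $\mathcal E=L_x-DL_{\dot x}$ along $u$. For $h\in X$ and $\rho\in L^\infty(\mathcal I,\mathbb R^n)$, put
$$
B(h)=J(u+h)-J(u)-\int\mathcal E^Th,\qquad e(\rho)=\sup_{h\in X}\Big\{\int\rho^Th-B(h)\Big\}.\tag{1}
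$$
Then $e\ge0$. Moreover $e(\rho)>0$ for $\rho\neq0$, since $B(zh)=o(z)$ as $z\to0$. If $J_b(x)=J(x)+\int b^Tx$, then
$$
e(-\mathcal E-b)=J_b(u)-\inf_XJ_b .
$$
Thus $e$ measures the true error of $u$. We shall use the growth condition

**(A)** there is $\beta>0$ such that $B(h)\ge\beta\int|h|^2$ for all $h\in X$.

**Definition 2.1.** A *kernel* is a family $H=(H^1,\dots,H^k)$ of functions $H^j:\mathcal I\times\mathbb R^n\to\mathbb R$ that are measurable in $t$, continuously differentiable in the second variable, bounded together with their gradients on bounded sets, and normalized by
$$
H^j(t,0)=0,\qquad\nabla H^j(t,0)=0.\tag{2}
$$
It is *even* if each $H^j(t,\cdot)$ is even, and *second-order* if each $H^j(t,\cdot)$ is a quadratic form. For bounded measurable $q=(q^1,\dots,q^k)$, we write
$$
\xi_q=\sum_j\nabla H^j(t,q^j),\qquad\gamma^j_q=(q^j)^T\nabla H^j(t,q^j)-H^j(t,q^j),\qquad\gamma_q=\sum_j\gamma_q^j .
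$$

Condition (2) ensures that $q=0$ gives back the first-order dual. Kernels need not be convex.

**Definition 2.2.** Let a function $\eta_x\in L^\infty(\mathcal I,\mathbb R^n)$ be assigned to each $x\in X$. With respect to $H$, the functional $J$ is

(i) *higher-order pseudoinvex* [5] at $u$ if, for all $x\in X$ and all $q$,
$$
\int\eta_x^T(\mathcal E+\xi_q)\ge0\quad\Longrightarrow\quad J(x)\ge J(u)-\int\gamma_q;
$$

(ii) *higher-order convex* at $u$ if, for all $x\in X$ and all $q$,
$$
J(x)-J(u)\ge\int(x-u)^T(\mathcal E+\xi_q)-\int\gamma_q .
$$

The support functions add linear terms to $J$, and the kernels of [5] do not depend on these terms. This leads to condition (a) below.

**Lemma 2.3.** *For a kernel $H$, the following are equivalent.*

(a) *For every $b\in L^\infty(\mathcal I,\mathbb R^n)$, the functional $J_b$ is higher-order pseudoinvex at $u$ for some $\eta$.*

(b) *$e(\xi_q)\le\int\gamma_q$ for every $q$.*

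(c) *$J$ is higher-order convex at $u$.*

*Proof.* Putting $h=x-u$ shows that (b) and (c) coincide. Condition (c) is unchanged when $J$ is replaced by $J_b$, so it implies (a) with $\eta_x=x-u$.

Assume (a), fix $q$, and take $b=-\mathcal E-\xi_q$. The premise of Definition 2.2(i) for $J_b$ then holds for every $x$. Its conclusion reads $B(h)-\int\xi_q^Th\ge-\int\gamma_q$, which is (b). □

**Definition 2.4.** A kernel is *admissible* if it satisfies the conditions of Lemma 2.3.

**Remark 2.5.** Pseudoinvexity for a single $b$ would make the comparison empty. Assume (A), let $k=1$ and $\rho=-\mathcal E-b\ne0$, and take
$$
\eta_x=\rho,\qquad H=\tfrac12W|q|^2,\qquad W=\frac{\int|\rho|^2}{2e(\rho)}.
$$
By the Cauchy–Schwarz inequality, the premise of Definition 2.2(i) for $J_b$ gives $\int\gamma_q\ge e(\rho)$. Hence $J_b$ is higher-order pseudoinvex, and $q=\rho/W$ returns exactly $\inf J_b$. However, the choice of $W$ presupposes that this infimum is known.

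## 3. Higher-order dual formulation and best bounds

### Parametric formulation

For $j=1,\dots,k$, let $f^j,g^j$ be $C^2$ functions of $(t,x,\dot x,y,\dot y)$. Let $\hat B^j,\hat E^j\subset\mathbb R^n$ and $\hat D^j,\hat H^j\subset\mathbb R^m$ be compact convex sets, and write $\mathcal S$ for the support function. The dual variables other than $q$ are:

- trajectories $u\in X$ and $v\geqq0$, where $v$ is $C^2$ and $v=\dot v=0$ at both endpoints;
- weights $\lambda>0$ and an objective vector $\nu\geqq0$;
- multipliers $w^j\in\hat B^j$ and $s^j\in\hat E^j$, which may be constant or measurable in $t$.

Put
$$
\mathcal M_0^j=\int\big\{f^j(t,u,\dot u,v,\dot v)-\mathcal S(v|\hat D^j)+u^Tw^j\big\},\qquad
\mathcal N_0^j=\int\big\{g^j(t,u,\dot u,v,\dot v)+\mathcal S(v|\hat H^j)-u^Ts^j\big\}.
$$
Let $\mathfrak H_2^j,\mathfrak K_2^j$ be the higher-order functions of [5]. We apply Section 2 with
$$
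L=\sum_j\lambda^j(f^j-\nu^jg^j)(t,x,\dot x,v,\dot v),\qquad H^j=\lambda^j(\mathfrak H_2^j-\nu^j\mathfrak K_2^j)(t,u,\dot u,v,\dot v,q^j).
$$
Set $b=\sum_j\lambda^j(w^j+\nu^js^j)$ and $\Delta^j=\lambda^j(\mathcal M_0^j-\nu^j\mathcal N_0^j)$. The parametric dual (SSHFVD) of [5] becomes
$$
\begin{aligned}
\text{(D)}\quad&\text{Maximize }\ \nu\\
&\text{subject to }\ \int\gamma_q^j=\Delta^j\quad(j=1,\dots,k),\\
&\phantom{\text{subject to }\ }\mathcal E+b+\xi_q=\sigma,\qquad\sigma\geqq0,\qquad u^T\sigma\le0 .
\end{aligned}
$$

A *trial point* is a choice of $(u,v,\nu,\lambda,w,s)$ with all $\mathcal N_0^j>0$, together with a bounded measurable $\sigma\geqq0$ such that $u^T\sigma\le0$. Its *residual* is $\rho=\sigma-\mathcal E-b$.

An admissible kernel *certifies* the trial point if some $q$ completes it to a feasible solution of (D). Hypotheses (i) and (iii) of the weak duality theorem [5, Thm. 3.1] then hold with $\eta_1=x-u$. The remaining hypotheses of that theorem concern the primal problem and the denominators.

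Define the best *gap* by
$$
\Gamma_{\rm ho}(\rho)=\inf\Big\{\int\gamma_q:\ H\text{ admissible},\ \xi_q=\rho\Big\}.
$$
Define $\Gamma_{\rm ev}$ and $\Gamma_2$ in the same way, using even and second-order kernels, respectively. In each class the kernel may be adapted to the trial point. By Lemma 2.3,
$$
e\le\Gamma_{\rm ho}\le\Gamma_{\rm ev}\le\Gamma_2 .
$$
For a single ratio with $\lambda=1$, the first constraint of (D) says that the bound $\nu$ lies $\int\gamma_q/\mathcal N_0$ below the trial value $\mathcal M_0/\mathcal N_0$.

### Optimal kernels

**Theorem 3.1** (Best gaps). *Assume* (A), *and let $*\in\{{\rm ho},{\rm ev},2\}$.*

(i) *For $\rho\in L^\infty(\mathcal I,\mathbb R^n)$, the gap $\Gamma_*(\rho)$ is the infimum of $\int c$ over the nonnegative $c\in L^\infty(\mathcal I)$ that satisfy the corresponding condition:*
$$
\begin{aligned}
&(\mathrm C_{\rm ho})&&e(\varepsilon\rho)\le\int c\,\varepsilon&&\text{for all measurable }\varepsilon:\mathcal I\to[0,1],\\
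&(\mathrm C_{\rm ev})&&e(\varepsilon\rho)\le\int c\,|\varepsilon|&&\text{for all measurable }\varepsilon:\mathcal I\to[-1,1],\\
&(\mathrm C_2)&&e(\varepsilon\rho)\le\int c\,\varepsilon^2&&\text{for all }\varepsilon\in L^\infty(\mathcal I).
\end{aligned}
$$

(ii) *Consider a trial point with residual $\rho\ne0$. If a kernel of class $*$ certifies it, then all $\Delta^j\ge0$ and $\sum_j\Delta^j\ge\Gamma_*(\rho)$. Conversely, such a kernel exists if all $\Delta^j\ge0$ and $\sum_j\Delta^j>\Gamma_*(\rho)$.*

*Proof.* Let $H$ be admissible, let $\xi_q=\rho$, and put $c=\gamma_q$. Let $\varepsilon$ take values in $[0,1]$, or in $[-1,1]$ if $H$ is even. For $0<z<1$, set $\varepsilon_z=\operatorname{sgn}(\varepsilon)\mathbf 1_{\{|\varepsilon|>z\}}$. By (2), and by evenness where $\varepsilon_z=-1$,
$$
\xi_{\varepsilon_zq}=\varepsilon_z\rho,\qquad\gamma_{\varepsilon_zq}=|\varepsilon_z|c .
$$
Lemma 2.3(b) gives $\int\varepsilon_z\rho^Th-B(h)\le\int c|\varepsilon_z|$ for all $h\in X$. Integrating over $z$ and taking the supremum over $h$, we obtain $(\mathrm C_{\rm ho})$ or $(\mathrm C_{\rm ev})$. Since $e\ge0$, taking indicator functions for $\varepsilon$ shows that $c\ge0$.

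If $H$ is second-order, then $\xi_{\varepsilon q}=\varepsilon\rho$ and $\gamma_{\varepsilon q}=\varepsilon^2c$, which gives $(\mathrm C_2)$. Thus $\Gamma_*(\rho)$ is at least the stated infimum.

Conversely, let $c$ satisfy $(\mathrm C_*)$, and let $0<\delta<1$. Mollifying $(z-\delta)_+$ gives a smooth convex function $\psi$ with $(z-\delta)_+\le\psi(z)\le z_+$. In the three cases, define $K_0(t,q)$ for $q\in\mathbb R^n$ to be
$$
\psi(\rho^Tq-c),\qquad\psi(|\rho^Tq|-c),\qquad\frac{(\rho^Tq)^2}{4(c+\delta)},\tag{3}
$$
respectively. Each is smooth and convex in $q$, satisfies (2), and obeys
$$
\rho^Tq-K_0(t,q)\le c+\delta.\tag{4}
$$
Given $h\in X$, choose, respectively,
$$
\varepsilon=\mathbf 1_{\{\rho^Th>c\}},\qquad\varepsilon=\operatorname{sgn}(\rho^Th)\mathbf 1_{\{|\rho^Th|>c\}},\qquad\varepsilon=\frac{\rho^Th}{2(c+\delta)}.
$$
In each case $(\mathrm C_*)$ and (1) yield
$$
\int K_0(t,h)\le\int\varepsilon\rho^Th-e(\varepsilon\rho)\le B(h).
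$$
By (A), the function $K=(1-\delta)K_0+\delta\beta|q|^2$ therefore satisfies
$$
\int K(t,h)\le B(h)\qquad(h\in X).\tag{5}
$$

Take numbers $\vartheta^j\ge0$ with sum $1$, and put $H^j=\vartheta^jK$. Convexity gives $\gamma_q\ge h^T\xi_q-K(t,h)$ for all $q$ and $h$. By (5), $H$ is admissible.

Since $K(t,\cdot)$ is strongly convex, the equation $\nabla K(t,\bar q)=\rho(t)$ has a unique solution $\bar q(t)$. It depends continuously on $(\rho(t),c(t))$, and $2\delta\beta|\bar q|\le|\rho|$. Hence $\bar q$ is bounded and measurable. Taking all $q^j=\bar q$, we obtain $\xi_q=\rho$ and, by (4),
$$
\gamma_q=\rho^T\bar q-K(t,\bar q)\le(1-\delta)(c+\delta)+\frac{\delta|\rho|^2}{4\beta}.
$$
Letting $\delta\to0$ proves (i).

For necessity in (ii), apply Lemma 2.3(b) with all components of $q$ except $q^j$ replaced by zero. This gives $\Delta^j\ge0$. The inequality for the sum follows from the definition of $\Gamma_*$.

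For sufficiency, let $\Delta=\sum_j\Delta^j>\Gamma_*(\rho)$. The construction above provides $K$ and $\bar q$ with $0<e(\rho)\le\int\gamma_q<\Delta$. Put $\Lambda=\Delta/\int\gamma_q>1$. By convexity, $\Lambda K(t,q/\Lambda)\le K(t,q)$, so this rescaled function still satisfies (5). At $\Lambda\bar q$ its gradient is $\rho$ and its gap is $\Delta$. The choice $\vartheta^j=\Delta^j/\Delta$ now satisfies all the constraints of (D). The kernel is realized by $\mathfrak H_2^j=H^j/\lambda^j$ and $\mathfrak K_2^j=0$, so the denominators remain positive. □

### Quadratic data

We now impose the following condition, which implies (A).

**(Q)** $L$ is a polynomial of degree two in $(x,\dot x)$, the matrix $P(t)=L_{\dot x\dot x}$ is positive definite for every $t$, and $B(h)\ge\beta_1\int|\dot h|^2$ on $X$ for some $\beta_1>0$.

The dependence on $(t,y,\dot y)$ need not be quadratic. Under (Q), we have $B(h)=\frac12\|h\|^2$ for an inner product
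$$
\langle h,\zeta\rangle=\int\big\{\dot\zeta^T(P\dot h+Rh)+\zeta^T(R^T\dot h+Qh)\big\}
$$
with continuous matrices $P,Q,R$. Its norm is equivalent to the usual norm of $V=H_0^1(\mathcal I,\mathbb R^n)$, in which $X$ is dense.

Define $G\rho\in V$ by $\langle G\rho,\zeta\rangle=\int\rho^T\zeta$ for all $\zeta\in V$. Writing $C$ for constants that depend only on the fixed data, we have
$$
|\zeta(t)-\zeta(t')|\le C|t-t'|^{1/2}\|\zeta\|,\qquad e(\rho)=\tfrac12\|G\rho\|^2=\tfrac12\int\rho^TG\rho\le C\Big(\int|\rho|\Big)^2.\tag{6}
$$

The point of the next lemma is that $n$ functions $\alpha_i$ suffice, although $G$ has infinite rank.

**Lemma 3.2.** *Under* (Q), *for every $\rho\in L^\infty(\mathcal I,\mathbb R^n)$,*
$$
\Gamma_2(\rho)=\sup\Big\{\sum_{i=1}^ne(\alpha_i\rho):\ \alpha:\mathcal I\to\mathbb R^n\text{ measurable},\ |\alpha|\le1\Big\}.
$$

*Proof.* If $c$ satisfies $(\mathrm C_2)$, then $\sum_ie(\alpha_i\rho)\le\int c|\alpha|^2\le\int c$. This proves one inequality.

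For the other, fix $\delta>0$ and consider on $V^{n+1}$ the functional
$$
\Psi(h_1,\dots,h_{n+1})=\int r-\frac12\sum_{i=1}^{n+1}\|h_i\|^2,\qquad r=\Big(\delta^2+\sum_{i=1}^{n+1}(\rho^Th_i)^2\Big)^{1/2}.
$$
The first term has linear growth. It is sequentially weakly continuous, because $V$ embeds compactly in the continuous functions. Hence $\Psi$ has a maximizer, and at this maximizer
$$
\langle h_i,\zeta\rangle=\int\frac{(\rho^Th_i)(\rho^T\zeta)}{r}\qquad(\zeta\in V).\tag{7}
$$

Regard $r$ as fixed. By (7), each pair $(h,p)=(h_i,P\dot h_i+Rh_i)$ is an absolutely continuous solution of the same linear system
$$
\dot h=P^{-1}(p-Rh),\qquad\dot p=R^TP^{-1}(p-Rh)+\big(Q-r^{-1}\rho\rho^T\big)h .
$$
The coefficients are bounded, so a solution with $h(a_0)=0$ is determined by $p(a_0)\in\mathbb R^n$. Therefore $h_1,\dots,h_{n+1}$ are linearly dependent. Both $r$ and $\Psi$ are invariant under orthogonal transformations of the index $i$, so we may assume that $h_{n+1}=0$.

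Replace $h_{n+1}$ by $z\zeta$, with $z\in\mathbb R$. Maximality gives
$$
\int\Big(\sqrt{r^2+z^2(\rho^T\zeta)^2}-r\Big)\le\frac{z^2}2\|\zeta\|^2 .
$$
Dividing by $z^2$ and letting $z\to0$, we get $\int(\rho^T\zeta)^2/r\le\|\zeta\|^2$. For bounded $\varepsilon$ it follows that
$$
\int\varepsilon\rho^T\zeta-\frac12\|\zeta\|^2\le\int\Big(\varepsilon\rho^T\zeta-\frac{(\rho^T\zeta)^2}{2r}\Big)\le\int\frac r2\,\varepsilon^2 .
$$
Thus $c=r/2$ satisfies $(\mathrm C_2)$, and $\Gamma_2(\rho)\le\frac12\int r$.

Finally, put $\alpha_i=\rho^Th_i/r$ for $i\le n$. Then $|\alpha|\le1$, and (7) says that $h_i=G(\alpha_i\rho)$. Using (7) with $\zeta=h_i$, and $r\ge\delta$, we obtain
$$
\sum_{i=1}^ne(\alpha_i\rho)=\frac12\sum_{i=1}^n\|h_i\|^2=\frac12\int\Big(r-\frac{\delta^2}r\Big)\ge\Gamma_2(\rho)-\frac{\delta|\mathcal I|}2 .
$$
Letting $\delta\to0$ completes the proof. □

Let $\theta$ be uniformly distributed on the unit sphere of $\mathbb R^n$. For $0\le\tau<1$, define
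$$
A_n(\tau)=\mathbb P(\theta_1>\tau),\qquad\mu_n(\tau)=\mathbb E\big[\theta_1\mathbf 1_{\{\theta_1>\tau\}}\big],\qquad\kappa_n=\sup_{0\le\tau<1}\frac{n\,\mu_n(\tau)^2}{A_n(\tau)}.\tag{8}
$$

**Theorem 3.3** (Comparison). *Assume* (Q). *For every $\rho\in L^\infty(\mathcal I,\mathbb R^n)$,*
$$
\kappa_n\Gamma_2(\rho)\le\Gamma_{\rm ho}(\rho)\le\Gamma_2(\rho),\qquad2\kappa_n\Gamma_2(\rho)\le\Gamma_{\rm ev}(\rho)\le\Gamma_2(\rho).
$$
*Moreover, for $0\le\tau<1$,*
$$
\Gamma_{\rm ho}(\rho)\ge A_n(\tau)\,e(\rho)+\frac{n\,\mu_n(\tau)^2}{A_n(\tau)}\,\Gamma_2(\rho).\tag{9}
$$

*Proof.* Write $A=A_n(\tau)$ and $\mu=\mu_n(\tau)$. Let $\alpha$ be as in Lemma 3.2, and write $\alpha=|\alpha|\hat\alpha$ with $\hat\alpha$ a measurable unit vector. Define
$$
\varepsilon_\theta(t)=|\alpha(t)|\,\mathbf 1_{\{\theta^T\hat\alpha(t)>\tau\}}+(1-|\alpha(t)|)A\ \in[0,1].
$$
By rotational invariance,
$$
\mathbb E\,\varepsilon_\theta(t)=A,\qquad\mathbb E[\theta_i\varepsilon_\theta(t)]=\mu\,\alpha_i(t).
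$$
The functions $1,\sqrt n\,\theta_1,\dots,\sqrt n\,\theta_n$ are orthonormal on the sphere. Bessel's inequality, applied to the bounded $V$-valued function $\theta\mapsto G(\varepsilon_\theta\rho)$, gives
$$
\mathbb E\,e(\varepsilon_\theta\rho)\ge A^2e(\rho)+n\mu^2\sum_ie(\alpha_i\rho).
$$
If $c$ satisfies $(\mathrm C_{\rm ho})$, the left-hand side is at most $\mathbb E\int c\,\varepsilon_\theta=A\int c$. Theorem 3.1 and Lemma 3.2 now give (9).

Next, let $c$ satisfy $(\mathrm C_{\rm ev})$, and put $\varepsilon'_\theta=\varepsilon_\theta-\varepsilon_{-\theta}$. Then $|\varepsilon'_\theta|\le1$, $\mathbb E|\varepsilon'_\theta(t)|\le2A$ and $\mathbb E[\theta_i\varepsilon'_\theta]=2\mu\alpha_i$. The same argument yields
$$
2A\int c\ge4n\mu^2\sum_ie(\alpha_i\rho).
$$
Hence $\Gamma_{\rm ev}(\rho)\ge2(n\mu^2/A)\Gamma_2(\rho)$. Taking suprema over $\tau$ finishes the proof. □

**Theorem 3.4** (Sharpness). *For every $L$ satisfying* (Q),
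$$
\inf_\rho\frac{\Gamma_{\rm ho}(\rho)}{\Gamma_2(\rho)}=\kappa_n,\qquad\inf_\rho\frac{\Gamma_{\rm ev}(\rho)}{\Gamma_2(\rho)}=2\kappa_n,
$$
*where $\rho$ ranges over the nonzero smooth functions with compact support in $(a_0,a_1)$.*

*Proof.* Choose a measurable map $\omega$ from $[0,1]$ to the unit sphere that carries Lebesgue measure to the uniform distribution. We first show that
$$
\Big|\int_0^1\varepsilon\,\omega\Big|^2\le\frac{\kappa_n}n\int_0^1\varepsilon\qquad\text{whenever }0\le\varepsilon\le1.\tag{10}
$$
For a unit vector $\mathbf a$ and $\tau>0$,
$$
\int_0^1\varepsilon\,\mathbf a^T\omega\le\tau\int_0^1\varepsilon+\mathbb E(\theta_1-\tau)_+ .
$$
The last term vanishes for $\tau\ge1$. For $\tau<1$, it equals
$$
\mu_n(\tau)-\tau A_n(\tau)\le\sqrt{\kappa_nA_n(\tau)/n}-\tau A_n(\tau)\le\frac{\kappa_n}{4n\tau}.
$$
Minimizing $\tau\int_0^1\varepsilon+\kappa_n/(4n\tau)$ over $\tau>0$ proves (10).

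Fix $t_0\in(a_0,a_1)$. The norm of the functional $\zeta\mapsto\mathbf a^T\zeta(t_0)$ on $V$ is an inner-product norm of $\mathbf a\in\mathbb R^n$. Hence there is an invertible matrix $T_0$ such that $\zeta\mapsto(T_0\mathbf a)^T\zeta(t_0)$ has norm $|\mathbf a|$ for every $\mathbf a$. For small $\ell>0$, put
$$
\rho_\ell(t)=\ell^{-1}T_0\,\omega\big((t-t_0)/\ell\big)\quad\text{on }[t_0,t_0+\ell],
$$
and $\rho_\ell=0$ elsewhere. Given a bounded $\varepsilon$, let $\tilde\varepsilon(z)=\varepsilon(t_0+\ell z)$. The first estimate in (6) gives
$$
\bigg|\,\|G(\varepsilon\rho_\ell)\|-\Big|\int_0^1\tilde\varepsilon\,\omega\Big|\,\bigg|\le C\sqrt\ell\int_0^1|\tilde\varepsilon|.\tag{11}
$$

For $0\le\varepsilon\le1$, relations (10) and (11) imply
$$
e(\varepsilon\rho_\ell)\le\tfrac12\big(\sqrt{\kappa_n/n}+C\sqrt\ell\big)^2\int_0^1\tilde\varepsilon .
$$
Thus $(\mathrm C_{\rm ho})$ holds with a function $c$ that is constant on $[t_0,t_0+\ell]$ and zero elsewhere, and
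$$
\Gamma_{\rm ho}(\rho_\ell)\le\tfrac12\big(\sqrt{\kappa_n/n}+C\sqrt\ell\big)^2 .
$$
In Lemma 3.2, take $\alpha(t)=\omega((t-t_0)/\ell)$ on the same interval and $\alpha=0$ elsewhere. Since $|\int_0^1\omega_i\,\omega|=1/n$, estimate (11) gives, for small $\ell$,
$$
\Gamma_2(\rho_\ell)\ge\tfrac n2\big(\tfrac1n-C\sqrt\ell\big)^2 .
$$
Together with Theorem 3.3, this shows that $\Gamma_{\rm ho}(\rho_\ell)/\Gamma_2(\rho_\ell)\to\kappa_n$ as $\ell\to0$.

By the parallelogram law, $e(\varepsilon\rho)\le2e(\varepsilon_+\rho)+2e(\varepsilon_-\rho)$. Hence $2c$ satisfies $(\mathrm C_{\rm ev})$ whenever $c$ satisfies $(\mathrm C_{\rm ho})$. So $\Gamma_{\rm ev}\le2\Gamma_{\rm ho}$, and $\Gamma_{\rm ev}(\rho_\ell)/\Gamma_2(\rho_\ell)\to2\kappa_n$.

It remains to smooth $\rho_\ell$. By (6) and the Cauchy–Schwarz inequality, $c'=C\big(\int|\rho'|\big)|\rho'|$ satisfies all three conditions for a bounded residual $\rho'$. If $c$ satisfies $(\mathrm C_*)$ for $\rho$ and $\delta>0$, then $(1+\delta)c+(1+\delta^{-1})c'$ satisfies it for $\rho+\rho'$. Therefore
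$$
\Gamma_*(\rho+\rho')\le(1+\delta)\Gamma_*(\rho)+C(1+\delta^{-1})\Big(\int|\rho'|\Big)^2 .
$$
It follows that each $\Gamma_*$ is continuous for the $L^1$ norm. We may thus approximate $\rho_\ell$ by smooth functions with compact support. □

Every residual in Theorem 3.4 occurs in (D). Take all four families of sets equal to $\{0\}$ and $u>0$ on $(a_0,a_1)$, which forces $\sigma=0$. Adding a term linear in $x$ to $f^1$ then changes $\rho$ without changing $B$.

**Corollary 3.5.** *We have*
$$
\kappa_1=\frac12,\qquad\kappa_2=\max_{0<z\le\pi/2}\frac{2\sin^2z}{\pi z}\approx0.4613,\qquad\kappa_3=\frac49 .
$$
*The sequence $(\kappa_n)$ is nonincreasing, with limit*
$$
\kappa_\infty=\max_{a\ge0}\frac{\varphi(a)^2}{1-\Phi(a)}\approx0.40491,
$$
*where $\varphi$ and $\Phi$ are the standard normal density and distribution function. In particular,* (Q) *implies $\Gamma_2\le2.47\,\Gamma_{\rm ho}$ in every dimension.*

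*Proof.* For $n=1$, we have $A_1=\mu_1=\frac12$. For $n=2$ and $\tau=\cos z$, we have $A_2=z/\pi$ and $\mu_2=(\sin z)/\pi$. For $n=3$, the variable $\theta_1$ is uniform on $[-1,1]$. The quotient in (8) is then $\frac38(1-\tau)(1+\tau)^2$, which is largest at $\tau=\frac13$.

For $B(h)=\frac12\int|\dot h|^2$, appending a zero component to $\rho$ leaves every $e(\varepsilon\rho)$ unchanged. Theorems 3.1 and 3.4 therefore give $\kappa_{n+1}\le\kappa_n$.

Put $Y=\sqrt n\,\theta_1$ and $a=\sqrt n\,\tau$. The quotient in (8) equals $(\mathbb E\,Y\mathbf 1_{\{Y>a\}})^2/\mathbb P(Y>a)$. The variable $Y$ tends in distribution to a standard normal variable, and $\mathbb EY^4\le3$. Hence the quotient tends to $\varphi(a)^2/(1-\Phi(a))$, uniformly for bounded $a$. It is also at most $\mathbb E\,Y^2\mathbf 1_{\{Y>a\}}\le3/a^2$, so the suprema converge. Finally, the value $a=0.612$ gives $\kappa_\infty>0.4049>1/2.47$. □

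For one state variable all three gaps are explicit. The best higher-order gap lies exactly halfway between the true error and the best second-order gap.

**Theorem 3.6** (Scalar case). *Assume* (Q) *and $n=1$. Then, for every $\rho\in L^\infty(\mathcal I)$,*
$$
\Gamma_2(\rho)=\Gamma_{\rm ev}(\rho)=e(|\rho|),\qquad\Gamma_{\rm ho}(\rho)=e(\rho_+)+e(\rho_-)=\tfrac12\big(e(\rho)+\Gamma_2(\rho)\big).
$$

*Proof.* The operator $G$ preserves positivity. Indeed, if $\rho\ge0$ and $h=G\rho$, then $-\|h_-\|^2=\langle h,h_-\rangle=\int\rho\,h_-\ge0$, so $h_-=0$.

For general $\rho$ and $|\alpha|\le1$, it follows that $e(\alpha\rho)\le e(|\rho|)$, with equality at $\alpha=\operatorname{sgn}\rho$. Lemma 3.2 gives $\Gamma_2(\rho)=e(|\rho|)$. Since $2\kappa_1=1$, Theorem 3.3 gives $\Gamma_{\rm ev}=\Gamma_2$.

By (9) and the parallelogram law,
$$
\Gamma_{\rm ho}(\rho)\ge\tfrac12\big(e(\rho)+e(|\rho|)\big)=e(\rho_+)+e(\rho_-).
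$$
Conversely, put $c=\frac12(\rho_+G\rho_++\rho_-G\rho_-)$. For $0\le\varepsilon\le1$, positivity gives
$$
e(\varepsilon\rho)=e(\varepsilon\rho_+)+e(\varepsilon\rho_-)-\int\varepsilon\rho_+G(\varepsilon\rho_-)\le\int c\,\varepsilon .
$$
As $\int c=e(\rho_+)+e(\rho_-)$, Theorem 3.1 completes the proof. □

**Remark 3.7.** The gain does not rely on kernels that are discontinuous in $t$. Assume (Q). By (6), $e(\varepsilon\rho)\le C_\rho(\int|\varepsilon|)^2$ for some $C_\rho>0$. Let $c$ satisfy $(\mathrm C_{\rm ho})$ or $(\mathrm C_{\rm ev})$, and choose a smooth $c'\ge0$ with $\int|c-c'|\le\delta^2/C_\rho$. Then $c'+\delta$ satisfies the same condition. If $\int|\varepsilon|\le\delta/C_\rho$, this follows from the bound on $e$. Otherwise it follows from $\int|c-c'|\le\delta\int|\varepsilon|$. Hence, for smooth $\rho$, the hinge kernels in (3) and the function $\bar q$ can be taken smooth.

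**Remark 3.8.** Suppose that $L$ is not quadratic, but $B_0\le B\le\Lambda B_0$ for a form $B_0$ as in (Q). If $e_0$ corresponds to $B_0$, then $e_0/\Lambda\le e\le e_0$. Theorems 3.1 and 3.3 give $\Gamma_2\le(\Lambda/\kappa_n)\Gamma_{\rm ho}$. We do not claim that this is sharp for $\Lambda>1$.

## 4. Application to the production model

### The quartic kernel

The textile model of [5] has $\mathcal I=[0,1]$, $k=n=m=1$, no support terms, and
$$
f=x^2+y^2+10,\qquad g=y^2+5,\qquad H=q^4 .
$$
With $\lambda=1$, we have $B(h)=\int h^2$ and $e(\rho)=\frac14\int\rho^2$. Admissibility would require $\int4q^6\le\int3q^4$ for all $q$, which is false.

This failure affects the bounds. For $a>0$, take
$$
u=2a^3t^3(1-t)^3,\qquad v=0,\qquad q=-a\,t(1-t).
$$
Then $2u+4q^3=0$, so these points are dual feasible. Their values
$$
\nu=2+\frac15\Big(\frac{a^6}{3003}-\frac{a^4}{210}\Big)
$$
tend to infinity, whereas $x=y=0$ is primal feasible with value $2$. The weak duality theorem of [5] is not contradicted, since its hypotheses are checked there only at $u=0$.

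On the other hand, the kernel $q^2$ is admissible and has gap exactly $e(\rho)$. In this derivative-free model, no admissible kernel improves on second order.

### A model with adjustment costs

Now let the cost of the first product consist of a charge for changing its production rate, less a seasonal return:
$$
f=\tfrac12\dot x^2-d(t)x+y^2+10,\qquad g=y^2+5 .
$$
Take the trial schedule $u=t^2(1-t)^2$, $v=0$, and let $d=-\ddot u+\sin2\pi t$. Then $\sigma=0$, $\rho=\sin2\pi t$ and $B(h)=\frac12\int\dot h^2$, independently of $\nu$. Since $\int\dot u^2=\frac2{105}$ and $\int u\sin 2\pi t=0$, the trial value is $\nu_0=2-\frac1{525}$.

We have $G\rho=\rho/(4\pi^2)$. The function $G|\rho|$ is symmetric about $\frac12$, with derivative $(1+\cos2\pi t)/(2\pi)$ on $[0,\frac12]$. Hence
$$
e(\rho)=\frac1{16\pi^2},\qquad e(|\rho|)=\frac3{16\pi^2}.
$$
By the Poincaré inequality, the best admissible kernel $\frac12Wq^2$ with constant $W$ has $W=\pi^2$. Theorems 3.1 and 3.6 give the following values.

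| Admissible kernels | Best gap | Supremum of the certified bounds |
|---|---|---|
| Second-order, constant coefficient | $4/(16\pi^2)$ | $\nu_0-4/(80\pi^2)\approx1.99303$ |
| All second-order, or all even | $3/(16\pi^2)$ | $\nu_0-3/(80\pi^2)\approx1.99430$ |
| All higher-order | $2/(16\pi^2)$ | $\nu_0-2/(80\pi^2)\approx1.99556$ |

At this trial schedule, every bound strictly between the last two is certified by a smoothed hinge kernel and by no second-order or even kernel.

## 5. Conclusion

We have optimized the kernel of the higher-order dual of [5] at a fixed trial point. Under the growth condition (A), the best gap is given by Theorem 3.1 and is approached by smoothed hinge kernels. For quadratic data satisfying (Q), admissible higher-order kernels improve the best second-order gap by at most the factor $1/\kappa_n$, and even kernels by at most $1/(2\kappa_n)$. Both factors are sharp for every such quadratic form. By symmetry, the same conclusions hold for the primal kernels under the corresponding hypotheses in $y$. The sharp dependence on $\Lambda$ in Remark 3.8 remains open.
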